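\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[Finite termination for CP-matrix approximation]{Finitely Many Semidefinite Programs Solve Every CP-matrix Approximation Problem}
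\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 90C22, 90C25, 15B48}

\begin{abstract}
A matrix is completely positive (CP) if it is a sum of matrices $vv^T$ with $v\geq0$. We construct explicit sequences of inner and outer semidefinite approximations of the cone of $n\times n$ CP matrices, with blocks of order at most $n$. Every convex set that meets the cone meets some inner approximation, and every convex set that misses the cone, even at distance zero, misses some outer approximation. The dual sequences do the same for the copositive cone. Consequently, finitely many semidefinite programs, solved exactly, settle any instance of the CP-matrix approximation problem of Fan and Zhou: they prove infeasibility or give a nearest matrix with a CP-decomposition. No constraint qualification or genericity is needed. The number of steps depends on the data. We also show that the moment algorithm of Fan and Zhou fails to terminate on an open set of inputs for each $n\geq3$, and that no such outer approximations exist for CP tensors whose order and dimension are both at least $4$.
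\end{abstract}

\keywords{completely positive matrices, copositive matrices, CP-matrix approximation, semidefinite algorithm, finite convergence, weak infeasibility}

\maketitle

\section{Introduction}

A real symmetric matrix $X$ of order $n$ is called completely positive (CP) when
\begin{equation}\label{cpd}
X=v_1v_1^T+\cdots+v_rv_r^T,\qquad v_1,\ldots,v_r\in\R^n_+,
\end{equation}
and \eqref{cpd} is then a CP-decomposition of $X$. In the space $\Sn$ of symmetric matrices, with inner product $A\bullet B=\operatorname{trace}(AB)$, these matrices form a cone $\CP_n$. Its dual is the copositive cone
\[
\COP_n=\{S\in\Sn: x^TSx\geq0\ \text{for all}\ x\in\R^n_+\}.
\]
Both cones are closed, convex and pointed. Many nonconvex quadratic programs are linear programs over $\CP_n$ \cite{Burer}, and membership in $\CP_n$ is NP-hard \cite{DG}. For $n\geq5$, neither cone is the projection of a spectrahedron \cite{BKT}. One therefore works with infinite sequences of semidefinite approximations, and asks whether a given problem is solved exactly at a finite level.

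Most known results concern the simplest form of this question, which is to certify that one given matrix is copositive. Parrilo's sum-of-squares cones \cite{Parrilo} reach every strictly copositive matrix. They exhaust $\COP_5$ \cite{LV1,SV}, and they give the stability number of a graph at the level conjectured by de Klerk and Pasechnik \cite{BV}. They do not exhaust $\COP_n$ for $n\geq6$ \cite{LV2}. Methods that subdivide the simplex \cite{BD,SBD,ADHS} are likewise guaranteed to succeed on strictly copositive matrices. The test of Nie, Yang and Zhang \cite{NYZ} terminates on every matrix. Its relaxations are built from optimality conditions for that matrix, so they do not give a convex approximation of the cone over which one can optimize.

Sponsel and D\"ur \cite{SD} studied projections onto the two cones. Fan and Zhou \cite{FZ} added linear constraints and posed the CP-matrix approximation problem
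\begin{equation}\label{P}
\begin{array}{rl}
\displaystyle\min_X&\|X-C\|_p\\
\text{s.t.}&A_i\bullet X=b_i,\quad i=1,\ldots,m_e,\\
&A_i\bullet X\geq b_i,\quad i=m_e+1,\ldots,m,\\
&X\in\CP_n,
\end{array}
\end{equation}
where $C,A_i\in\Sn$, $b_i\in\R$ and $p\in\{1,2,\infty,F\}$. Their goal was an algorithm that proves infeasibility when \eqref{P} is infeasible, and otherwise returns a minimizer with a CP-decomposition. They used Nie's moment relaxations \cite{Nie} and proved asymptotic convergence when \eqref{P} is feasible and its dual is strictly feasible. For finite convergence they relied on further conditions from \cite{Nie}.

Certificates of copositivity alone cannot reach this goal. For example, the constraints $X_{11}=0$, $X_{12}=1$ define a line that misses $\CP_2$, but no copositive matrix is negative on that line. Such a problem is weakly infeasible: its constraint set is at distance zero from the cone. Duality gaps cause the same difficulty for feasible problems.

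In this paper, we reach the goal on every instance. We construct semidefinite representable cones
\[
\cI_0\subseteq\cI_1\subseteq\cdots\subseteq\CP_n\subseteq\cdots\subseteq\cO_1\subseteq\cO_0,
\]
which depend only on $n$ and use blocks of order at most $n$. Our main result, Theorem \ref{main}, says that for \emph{every convex set} $K\subseteq\Sn$ and all sufficiently large $k$, depending on $K$,
\begin{equation}\label{equiv}
K\cap\cI_k\neq\emptyset\iff K\cap\CP_n\neq\emptyset\iff K\cap\cO_k\neq\emptyset.
\end{equation}
The same holds for the dual cones $\cO_k^*\subseteq\COP_n\subseteq\cI_k^*$. Thus every convex minimization problem over either cone has an exact outer relaxation at a finite level. We obtain an algorithm for \eqref{P} that always terminates, provided that its semidefinite programs are solved exactly. For fixed $n,m$ and integer data, the number of iterations is at most linear in the bit length. The number of blocks is exponential in $n$ and $k$, and we make no claim of practical efficiency.

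We also prove two negative results. First, for each $n\geq3$, the algorithm of \cite{FZ} runs forever on an open set of Frobenius projection problems, and it never detects the infeasibility of $X_{12}=-1$. For $n\geq6$, failure on an open set persists after any finite number of valid polynomial inequalities is added. Second, no sequence of outer approximations satisfies the analogue of \eqref{equiv} for CP tensors of order at least $4$ in dimension at least $4$, or of order at least $6$ in dimension $3$. In dimension $3$ every copositive form does have a sum-of-squares certificate \cite{Sch06}. So \eqref{equiv} does not follow from the existence of such certificates.

Section 2 collects facts on convex cones. In Section 3, we construct the approximations and prove \eqref{equiv}. The algorithm and its finite termination are given in Section 4. Section 5 contains an example and the negative results, and Section 6 concludes.

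\section{Preliminaries}

\subsection{Notation}
Put $N=n(n+1)/2$. The unit vectors are $e_1,\ldots,e_n$, and $e$ is the all-ones vector. For an index set $J$, we write $x_J$ for a subvector and $X_J$ for a principal submatrix. For a subspace $V\subseteq\R^n$, put $V_+=V\cap\R^n_+$.

All cones contain $0$, and $\cone\Gamma$ is the convex cone generated by $\Gamma$. A convex cone $\cG$, closed or not, is \emph{pointed} if $\cG\cap-\cG=\{0\}$. A cone is \emph{semidefinite representable} if it is a linear image of a linear section of a cone of positive semidefinite matrices.

Let $q$ be a quadratic form on $V$, and let $X\succeq0$ have range in $V$. Write $X=\sum_sv_sv_s^T$, so that all $v_s\in V$, and define
\[
q[X]=\sum_sq(v_s).
\]
This equals $S\bullet X$ for any $S$ with $q(x)=x^TSx$ on $V$, so it does not depend on the $v_s$. If $q(x)=x_j\ell(x)$ with $\ell$ linear, then $q[X]=\ell(Xe_j)$.

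\subsection{Separation, closedness and decomposition}
An ordered basis $S_1,\ldots,S_N$ of $\Sn$ defines the \emph{lexicographic cone} $\cH$. It consists of $0$ and of all $X$ for which the first nonzero number among $S_1\bullet X,\ldots,S_N\bullet X$ is positive. It is convex and pointed. The next lemma is classical (cf. \cite{HW}).

\begin{lemma}\label{lex}
Let $\cC\subseteq\Sn$ be a pointed convex cone, and let $K$ be a convex set disjoint from $\cC$. Then some lexicographic cone contains $\cC$ and misses $K$.
\end{lemma}

\begin{proof}
The convex cone $\cG=\cC-\cone K$ is pointed. Indeed, suppose that $(X-tY)+(X'-t'Y')=0$ with $X,X'\in\cC$, $Y,Y'\in K$ and $t,t'\geq0$. If $t+t'>0$, then $(tY+t'Y')/(t+t')\in K\cap\cC$. Hence $t=t'=0$, and so $X=X'=0$.

A convex cone that is not the whole space lies in a closed half-space through $0$. So we can successively choose nonzero $S_i\in\cL_i:=\{S_1,\ldots,S_{i-1}\}^\perp$ with $S_i\bullet X\geq0$ on $\cG\cap\cL_i$. Then $\cG\subseteq\cH$. Each $Y\in K$ is nonzero and has $-Y\in\cH$, so $Y\notin\cH$.
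\end{proof}

\begin{lemma}\label{closed}
Let $\cG$ be a pointed convex cone in a finite-dimensional space. If $\Gamma\subseteq\cG\setminus\{0\}$ is compact, then $\cone\Gamma$ is closed.
\end{lemma}

\begin{proof}
The convex hull of $\Gamma$ is compact, and it misses $0$ because $\cG$ is pointed. The nonnegative multiples of such a set form a closed set.
\end{proof}

In particular, a finite sum of closed convex cones of positive semidefinite matrices is closed. Also, if $W_1,\ldots,W_s$ are finite-dimensional spaces of real functions on a set, then the cone generated by the squares $w^2$, $w\in\bigcup_jW_j$, is closed.

\begin{lemma}[Sturm and Zhang \cite{SZ}]\label{rot}
Let $g$ be a quadratic form, and let $Y\succeq0$ have rank $r\geq1$. Then $Y=\sum_{s=1}^ry_sy_s^T$ with $g(y_s)=g[Y]/r$ for all $s$.
\end{lemma}

To find the $y_s$, start from any decomposition of length $r$. If one value $g(y_s)$ is above the mean and another is below it, rotate the two vectors into each other until the first value equals the mean, and repeat.

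\section{Semidefinite approximations of the CP cone and its dual}

\subsection{Outer approximations}
We subdivide the orthant according to the ratios $x_i/(x_i+x_j)$. For $k\geq0$ and integers $a_{ij}\in\{1,\ldots,2^k\}$, $i<j$, consider the polyhedral cone
\[
Q=\{x\in\R^n_+:(a_{ij}-1)(x_i+x_j)\leq2^kx_i\leq a_{ij}(x_i+x_j)\ \text{for all}\ i<j\}.
\]
The full-dimensional cones of this form are the \emph{cells of level $k$}. Their union is closed and dense in $\R^n_+$, so they cover $\R^n_+$. Define
\begin{equation}\label{Ok}
\mathcal D(Q)=\{X\succeq0:\text{all columns of $X$ lie in $Q$}\},\qquad
\cO_k=\sum_Q\mathcal D(Q),
\end{equation}
where $Q$ runs over the cells of level $k$. The cone $\cO_k$ is closed. It contains $\CP_n$, since $xx^T\in\mathcal D(Q)$ for $x\in Q$. Every cell of level $k+1$ lies in one of level $k$, so $\cO_{k+1}\subseteq\cO_k$. The first cone $\cO_0$ is the doubly nonnegative cone.

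Call a matrix \emph{$\delta$-narrow} if it is positive semidefinite and entrywise nonnegative, and any two of its columns $x,y$ satisfy
\begin{equation}\label{narrow}
|x_iy_j-x_jy_i|\leq\delta(x_i+x_j)(y_i+y_j)\quad\text{for all}\ i,j.
\end{equation}
This says that $x_i/(x_i+x_j)$ and $y_i/(y_i+y_j)$ differ by at most $\delta$ whenever both are defined. So all matrices in $\mathcal D(Q)$ are $2^{-k}$-narrow when $Q$ has level $k$.

The reason for using ratios is that \emph{every principal submatrix of a $\delta$-narrow matrix is $\delta$-narrow}, however small its entries are. This allows an induction on $n$, whose step is the following lemma.

\begin{lemma}\label{step}
Let $V\subseteq\R^n$ be a subspace, and let $q$ be a quadratic form on $V$ that is nonnegative on $V_+$. Suppose $0\neq z\in V_+$ and $q(z)=0$. Put $J=\{j:z_j=0\}$ and $V'=\{x_J:x\in V\}$. Then
\begin{equation}\label{split}
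q(x)=\sigma(x)+\sum_{j\in J_+}x_j\ell_j(x)+q'(x_J)\qquad(x\in V),
\end{equation}
where $\sigma$ is a positive semidefinite form on $V$, $J_+\subseteq J$, each $\ell_j$ is a linear form with $\ell_j(z)>0$, and $q'$ is a quadratic form on $V'$ that is nonnegative on $V'_+$.
\end{lemma}

\begin{proof}
Let $B$ be the symmetric bilinear form of $q$, and put $W=\{x\in V:x_J=0\}$. All points of $W$ near $z$ lie in $V_+$. So $z$ is a local minimizer of $q$ on $W$, and $q$ is positive semidefinite on $W$. Its kernel $W_0=\{w\in W:q(w)=0\}$ contains $z$, and $B(W_0,W)=0$.

Write $W=W_1\oplus W_0$. As $q$ is positive definite on $W_1$, the space $V$ is the direct sum of $W_1$ and its $B$-orthogonal complement, which contains $W_0$. Hence there is a subspace $U$ with
\[
V=W_1\oplus W_0\oplus U,\qquad B(W_1,U)=0.
\]
The map $u\mapsto u_J$ is an isomorphism from $U$ to $V'$. We may assume that
\begin{equation}\label{U}
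u\in U,\ u_J\geq0\quad\Longrightarrow\quad u\geq0.
\end{equation}
Indeed, there is a constant $c$ with $\|u\|_\infty\leq c\,e^Tu_J$ for all such $u$. It is then enough to replace $U$ by $\{u+\lambda(e^Tu_J)z:u\in U\}$, where $\lambda z_i\geq c$ for all $i\notin J$.

Decomposing $x=w_1+w_0+u$, we have $u_J=x_J$ and
\[
q(x)=q(w_1)+2B(w_0,u)+q(u).
\]
Put $\sigma(x)=q(w_1)$ and $q'(x_J)=q(u)$. By \eqref{U}, $q'$ is nonnegative on $V'_+$.

It remains to treat the middle term. The point $z$ is interior to $W_0\cap\R^n_+$ relative to $W_0$. So $W_0$ has a basis $z^1,\ldots,z^r$ of nonnegative vectors in which all coordinates of $z$ are positive. Write $w_0=\sum_s\lambda_s(x)z^s$. The $\lambda_s$ are linear forms on $V$ with $\lambda_s(z)>0$.

If $u\in U$ and $u_J\geq0$, then $q(z^s+tu)\geq0$ for $t\geq0$ by \eqref{U}. Since $q(z^s)=0$, this gives $B(z^s,u)\geq0$. By Farkas' lemma, there are $\mu_{sj}\geq0$ with $2B(z^s,u)=\sum_{j\in J}\mu_{sj}u_j$ for all $u\in U$. Therefore
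\[
2B(w_0,u)=\sum_{j\in J}x_j\ell_j(x),\qquad \ell_j=\sum_s\mu_{sj}\lambda_s.
\]
Let $J_+$ consist of those $j$ for which some $\mu_{sj}$ is positive. Then $\ell_j(z)>0$ for $j\in J_+$, and $\ell_j=0$ otherwise.
\end{proof}

The next proposition shows that $q$ is nonnegative on sufficiently narrow matrices. It also identifies the case of equality, which is what lets us dispense with constraint qualifications.

\begin{proposition}\label{key}
Let $V\subseteq\R^n$ be a subspace, and let $q$ be a quadratic form on $V$ that is nonnegative on $V_+$. For $\nu=1,2,\ldots$, let $X^\nu$ be a $\delta_\nu$-narrow matrix with range in $V$, where $\delta_\nu\to0$. After passing to a subsequence, one of the following holds:
\begin{itemize}
\item[(a)] $q[X^\nu]>0$ for all $\nu$;
\item[(b)] the ranges of all $X^\nu$ lie in one subspace $W\subseteq V$ on which $q$ vanishes identically.
\end{itemize}
\end{proposition}

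\begin{proof}
We use induction on $n$. If infinitely many $X^\nu$ are zero, then (b) holds with $W=\{0\}$. This includes the case $n=0$. Otherwise, we may assume $e^TX^\nu e=1$ for all $\nu$.

Let $x,y$ be nonzero columns of $X^\nu$, rescaled to have sum $1$. By \eqref{narrow},
\[
|x_i-y_i|=\Big|\sum_j(x_iy_j-x_jy_i)\Big|\leq n\delta_\nu.
\]
The vector $z^\nu=X^\nu e$ is a convex combination of the rescaled columns, and $z^\nu_j$ is the sum of column $j$. Pass to a subsequence with $z^\nu\to z$. Then $0\neq z\in V_+$, and
\begin{equation}\label{cols}
X^\nu e_j=z^\nu_j\,\big(z+o(1)\big),\qquad j=1,\ldots,n.
\end{equation}
In particular $X^\nu\to zz^T$. So (a) holds for large $\nu$ if $q(z)>0$.

Suppose that $q(z)=0$. Lemma \ref{step} gives
\begin{equation}\label{three}
q[X^\nu]=\sigma[X^\nu]+\sum_{j\in J_+}\ell_j(X^\nu e_j)+q'[X^\nu_J].
\end{equation}
The first term is nonnegative, and it is zero only if $\sigma$ vanishes on the range of $X^\nu$. By \eqref{cols}, for large $\nu$ each number $\ell_j(X^\nu e_j)$ is positive unless $X^\nu e_j=0$.

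The matrices $X^\nu_J$ are $\delta_\nu$-narrow, have range in $V'$, and have order $|J|<n$. Apply the induction hypothesis to them and $q'$. If it gives (a), then (a) holds for $q$. Otherwise their ranges lie in a subspace $W'\subseteq V'$ on which $q'$ vanishes. Then $q[X^\nu]\geq0$ for large $\nu$, and either (a) holds on a subsequence or all terms in \eqref{three} are eventually zero. In the latter case the ranges of the $X^\nu$ lie in the subspace
\[
W=\{x\in V:\sigma(x)=0,\ x_{J_+}=0,\ x_J\in W'\}.
\]
By \eqref{split}, $q$ vanishes on $W$.
\end{proof}

\begin{theorem}\label{outer}
Let $K\subseteq\Sn$ be convex and disjoint from $\CP_n$. There is $\delta>0$ such that no sum of $\delta$-narrow matrices lies in $K$. In particular, $K\cap\cO_k=\emptyset$ whenever $2^{-k}\leq\delta$.
\end{theorem}

\begin{proof}
By Lemma \ref{lex}, some lexicographic cone $\cH$ contains $\CP_n$ and misses $K$. Let $S_1,\ldots,S_N$ be its basis, and put $q_i(x)=x^TS_ix$. Since $\cH$ is a convex cone, it suffices to show that it contains all $\delta$-narrow matrices for some $\delta>0$. If not, there are $\delta_\nu$-narrow matrices $X^\nu\notin\cH$ with $\delta_\nu\to0$.

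We claim that for each $i=0,\ldots,N$ there is a subsequence whose ranges lie in a subspace $V_i$ on which $q_1,\ldots,q_i$ vanish. Take $V_0=\R^n$, and suppose $V_{i-1}$ has been found. For nonnegative $x\in V_{i-1}$ we have $xx^T\in\cH$ and $q_1(x)=\cdots=q_{i-1}(x)=0$, so $q_i(x)\geq0$. Thus Proposition \ref{key} applies to $V_{i-1}$ and $q_i$. Case (a) would give $X^\nu\in\cH$, because $S_l\bullet X^\nu=0$ for $l<i$. So case (b) holds and provides $V_i$.

For $i=N$ we get $S_l\bullet X^\nu=0$ for all $l$. Then $X^\nu=0\in\cH$, a contradiction.
\end{proof}

The proof is a form of facial reduction \cite{BW}. The subspaces $V_i$ depend on $K$, but the cones $\cO_k$ do not, and the reduction never has to be computed.

\subsection{Inner approximations}
Let $\beta$ be a nonzero vector of nonnegative integers with support $I$. Put
\[
\tau(x)=\frac1{|I|}\sum_{i\in I}\frac{x_i}{\beta_i},\qquad
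w(x)=\Big(\frac{x_i}{\beta_i}-\tau(x)\Big)_{i\in I},\qquad
g(x)=\tau(x)^2-\|w(x)\|_2^2.
\]
Set $e_0=0$. For $j\in\{0,1,\ldots,n\}\setminus I$, define
\begin{align*}
L_{\beta,j}&=\{x:\ x_i=0\ (i\notin I\cup\{j\}),\ e_j^Tx\geq0,\ \|w(x)\|_2\leq\tau(x)\},\\
\cE_{\beta,j}&=\{X\succeq0:\ X_{ii}=0\ (i\notin I\cup\{j\}),\ g[X]\geq0,\ \|w(Xe_j)\|_2\leq\tau(Xe_j)\}.
\end{align*}
We have $L_{\beta,j}\subseteq\R^n_+$, because $|x_i/\beta_i-\tau(x)|\leq\tau(x)$ implies $x_i\geq0$. The next lemma is a case of the results of \cite{SZ}. We include its proof because it produces the CP-decomposition in our algorithm.

\begin{lemma}\label{decomp}
$\cE_{\beta,j}=\cone\{xx^T:x\in L_{\beta,j}\}$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ follows from the definitions. Let $X\in\cE_{\beta,j}$. Put $v=0$ if $Xe_j=0$, and $v=Xe_j/\sqrt{X_{jj}}$ otherwise. Then $v\in L_{\beta,j}$, and $Y=X-vv^T$ is positive semidefinite and supported on $I\times I$. If $Y=0$, we are done. Otherwise write $Y=\sum_{s=1}^ry_sy_s^T$ as in Lemma \ref{rot}. If $g[Y]\geq0$, then $y_s$ or $-y_s$ lies in $L_{\beta,j}$ for each $s$, and we are done again.

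Suppose $g[Y]<0$. Put $u=v/\sqrt r$, so that $X=\sum_s(uu^T+y_sy_s^T)$. Fix $y=y_s$. Since $g(u)+g(y)=g[X]/r\geq0$, we have $g(u)\geq-g(y)>0$. Hence the concave quadratic $t\mapsto g(u+ty)$ has roots $t_-<0<t_+$ with $-t_-t_+\geq1$. Between the roots $\tau(u+ty)$ cannot vanish, and $\tau(u)>0$. So $u+ty\in L_{\beta,j}$ for $t\in[t_-,t_+]$. Take $t=t_+$. Then $-1/t$ also lies in this interval, and
\[
uu^T+yy^T=\frac{1}{1+t^2}(u+ty)(u+ty)^T+\frac{t^2}{1+t^2}\Big(u-\frac yt\Big)\Big(u-\frac yt\Big)^T.\qedhere
\]
\end{proof}

Define
\begin{equation}\label{Ik}
\cI_k=\sum_{\beta,j}\cE_{\beta,j},
\end{equation}
where $0\neq\beta\in\{0,1,\ldots,2^k\}^n$ and $j$ takes all admissible values. These are closed cones that increase with $k$, and $\cI_k\subseteq\CP_n$ by Lemma \ref{decomp}.

\begin{lemma}\label{segment}
Let $0\neq z\in\R^n_+$, and let $\delta$ be the ratio of its smallest nonzero entry to its largest entry. If $2^k\geq3n/\delta$, then $(z+te_j)(z+te_j)^T\in\cI_k$ for $j=1,\ldots,n$ and all small $t\geq0$. In particular, $\bigcup_k\cI_k=\CP_n$.
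\end{lemma}

\begin{proof}
Scale $z$ so that its smallest nonzero entry is $2n$, and put $\beta_i=\lceil z_i\rceil\leq3n/\delta$. For $i\in I$, the ratio $z_i/\beta_i$ lies in $[2n/(2n+1),1]$. Hence $\|w(z)\|_2\leq\sqrt n/(2n+1)<\tau(z)$. So for small $t\geq0$, the vector $z+te_j$ lies in $L_{\beta,0}$ if $j\in I$, and in $L_{\beta,j}$ if $j\notin I$.
\end{proof}

We now prove the analogue of Theorem \ref{outer} for the copositive cone. The use of first-order conditions at common zeros follows the idea of immobile indices in \cite{KTD}.

\begin{theorem}\label{outercop}
Let $K\subseteq\Sn$ be convex and disjoint from $\COP_n$. Then $K\cap\cI_k^*=\emptyset$ for all large $k$.
\end{theorem}

\begin{proof}
We prove the following claim. If $\cL\subseteq\Sn$ is a subspace and a linear functional $\phi$ is nonnegative on $\cL\cap\COP_n$, then $\phi$ is nonnegative on $F_k:=\cL\cap\cI_k^*$ for large $k$.

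The claim implies the theorem. Take $\cH\supseteq\COP_n$ from Lemma \ref{lex}, and apply the claim to $\cL=\{S_1,\ldots,S_{i-1}\}^\perp$ and $\phi(S)=S_i\bullet S$ for $i=1,\ldots,N$. This gives $\cI_k^*\subseteq\cH$ for large $k$.

The linear spans of the $F_k$ decrease, so they are eventually constant. Replacing $\cL$ by their final value, we may assume that every $F_k$ spans $\cL$. Let $\cG$ be the set of linear functionals on $\cL$ that are nonnegative on some $F_k$. It is a convex cone, and it is pointed because each $F_k$ spans $\cL$. We must show that $\phi\in\cG$.

For $x\geq0$, the functional $\psi_x(S)=x^TSx$ lies in $\cG$ by Lemma \ref{segment}. Call a nonzero $z\geq0$ a common zero if $\psi_z=0$ on $\cL$. For such $z$, large $k$ and $S\in F_k$, Lemma \ref{segment} gives
\[
0\leq(z+te_j)^TS(z+te_j)=2t(Sz)_j+t^2S_{jj}\quad\text{for small}\ t\geq0.
\]
Thus the functionals $\psi_{z,j}(S)=(Sz)_j$ also lie in $\cG$.

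Form a finite set $Z$ by choosing one common zero for each support that occurs. Let $T$ be the set of $y\geq0$ with $e^Ty=1$ whose support contains the support of no element of $Z$. It is a union of closed faces of the simplex, and $\psi_y\neq0$ for $y\in T$. So
\[
\Gamma=\{\psi_y:y\in T\}\cup\{\psi_{z,j}:z\in Z,\ 1\leq j\leq n,\ \psi_{z,j}\neq0\}
\]
is a compact subset of $\cG\setminus\{0\}$. By Lemma \ref{closed}, $\cone\Gamma$ is closed.

Let $x\geq0$. While its support contains that of some $z\in Z$, subtract the largest multiple of $z$ that keeps it nonnegative. The support shrinks at each step. We obtain $x=y+z'$, where $z'\in\cone Z$ and $y$ is zero or a positive multiple of a point of $T$. Since
\[
x^TSx=y^TSy+(2y+z')^TSz',
\]
we have $\psi_x\in\cone\Gamma$. Hence every $S\in\cL$ at which all elements of $\Gamma$ are nonnegative is copositive, and so has $\phi(S)\geq0$. As $\cone\Gamma$ is closed, the bipolar theorem gives $\phi\in\cone\Gamma\subseteq\cG$.
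\end{proof}

\subsection{Exactness for all convex problems}
From now on, $(\cC_k^\inn,\cC,\cC_k^\out)$ denotes either $(\cI_k,\CP_n,\cO_k)$ or $(\cO_k^*,\COP_n,\cI_k^*)$. In both cases the cones are closed, and $\cC_k^\inn\subseteq\cC\subseteq\cC_k^\out$.

\begin{theorem}\label{main}
For every convex set $K\subseteq\Sn$ there is $k_0$ such that, for all $k\geq k_0$,
\[
K\cap\cC_k^\inn\neq\emptyset\iff K\cap\cC\neq\emptyset\iff K\cap\cC_k^\out\neq\emptyset.
\]
\end{theorem}

\begin{proof}
If $K$ misses $\cC$, apply Theorem \ref{outer} or \ref{outercop}. If $K$ meets $\cC$, it suffices to know that $\bigcup_k\cC_k^\inn=\cC$. For $\CP_n$ this is Lemma \ref{segment}. For $S\in\COP_n$, Theorem \ref{outer} applied to $\{X:S\bullet X<0\}$ gives $S\in\cO_k^*$ for large $k$.
\end{proof}

\begin{corollary}\label{values}
Let $f:\Sn\to\R\cup\{+\infty\}$ be convex, and put $\vartheta=\inf_{\cC}f\in[-\infty,+\infty]$. For all large $k$, the infimum of $f$ over $\cC_k^\out$ is $\vartheta$. If $\vartheta$ is attained on $\cC$, then it is attained on $\cC_k^\inn$ for all large $k$.
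\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the convex sets $\{f<\vartheta\}$ and $\{f\leq\vartheta\}$.
\end{proof}

\section{A semidefinite algorithm}

\subsection{The algorithm}
Let $(P)$ be problem \eqref{P} with the constraint $X\in\cC$, so that the copositive approximation problem is included. Let $(P_k^\inn)$ and $(P_k^\out)$ be obtained by replacing $\cC$ with $\cC_k^\inn$ and $\cC_k^\out$. The three optimal values, taken to be $+\infty$ for infeasible problems, satisfy
\begin{equation}\label{sandwich}
\vartheta_k^\out\leq\vartheta\leq\vartheta_k^\inn.
\end{equation}
Each finite value is attained, since it is the distance from $C$ to a closed set.

\begin{algorithm}\label{alg}\

\textbf{Step 0.} Input $C$, $A_i$, $b_i$ and $p$. Set $k:=0$.

\textbf{Step 1.} Solve $(P_k^\out)$. If it is infeasible, report that $(P)$ is infeasible and stop.

\textbf{Step 2.} Solve $(P_k^\inn)$. If $\vartheta_k^\inn>\vartheta_k^\out$, set $k:=k+1$ and go to Step 1.

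\textbf{Step 3.} Output a minimizer $X^*$ of $(P_k^\inn)$. If $\cC=\CP_n$, also decompose each summand of $X^*$ in \eqref{Ik} as in Lemma \ref{decomp}, and output the resulting CP-decomposition. Stop.
\end{algorithm}

We assume that the semidefinite programs are solved exactly, which includes deciding their feasibility. When $(P)$ is weakly infeasible, the last relaxation is weakly infeasible too. Its infeasibility is then certified by Ramana's exact theorem of the alternative \cite{Ramana}.

\subsection{Convergence properties}

\begin{theorem}\label{finite}
For all real data and each $p\in\{1,2,\infty,F\}$, Algorithm \ref{alg} stops after finitely many iterations. It reports infeasibility if and only if $(P)$ is infeasible. Otherwise it returns a minimizer of $(P)$, with a CP-decomposition when $\cC=\CP_n$.
\end{theorem}

\begin{proof}
The outputs are correct by \eqref{sandwich} and Lemma \ref{decomp}. Let $f(X)=\|X-C\|_p$ if $X$ satisfies the linear constraints, and $f(X)=+\infty$ otherwise. By Corollary \ref{values}, $\vartheta_k^\out=\vartheta$ for large $k$. If $\vartheta=+\infty$, the algorithm therefore stops in Step 1. Otherwise $\vartheta$ is attained, so also $\vartheta_k^\inn=\vartheta$ for large $k$, and the algorithm reaches Step 3.
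\end{proof}

For $n\geq5$, no single semidefinite representable outer approximation gives the correct distance for all $C$. Such a cone would equal $\CP_n$, contrary to \cite{BKT}. So the level must depend on the data. It can be bounded as follows.

\begin{theorem}\label{bound}
Let $\cC=\CP_n$. There is a constant $c=c(n,m)$ with the following property. If all entries of $C$, $A_i$ and $b_i$ are integers of absolute value at most $M$, where $M\geq2$, then Algorithm \ref{alg} stops at a level $k\leq c\log M$.
\end{theorem}

\begin{proof}
For $0<\delta\leq1$, let $\cO(\delta)$ be the set of sums of $N$ matrices that are $\delta$-narrow. Let $\cI(\delta)$ be the set of sums of $N$ matrices $vv^T$, where $v\geq0$ and each nonzero entry of $v$ is at least $\delta\|v\|_\infty$. By Carath\'eodory's theorem and Lemma \ref{segment},
\[
\cO_k\subseteq\cO(\delta)\quad\text{and}\quad\cI(\delta)\subseteq\cI_k\qquad\text{if}\ 2^k\geq3n/\delta.
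\]
Let $F$ be the polyhedron given by the linear constraints. Call $\delta$ \emph{sufficient} if $F\cap\cO(\delta)=\emptyset$, or if some point of $F\cap\cI(\delta)$ is at least as close to $C$ as every point of $F\cap\cO(\delta)$. In either case the algorithm has stopped once $2^k\geq3n/\delta$.

For each instance, all small $\delta$ are sufficient. To see this, apply Theorem \ref{outer} to $\{X\in F:\|X-C\|_p<\vartheta\}$. If $\vartheta$ is finite, also take a CP-decomposition of a minimizer with at most $N$ terms.

Sufficiency is a first-order statement with integer coefficients about the data and $\delta$. By quantifier elimination, its truth depends only on the signs of finitely many integer polynomials in these variables. The list can be chosen to depend only on $n$ and $m$. After substituting the data, we obtain polynomials in $\delta$ with integer coefficients of absolute value at most $M^{c_1}$, where $c_1=c_1(n,m)$. By Cauchy's bound, each is either zero or has no root in $(0,\delta_0]$, where $\delta_0=M^{-c_1-2}$. All signs are constant on this interval, so $\delta_0$ is sufficient.
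\end{proof}

\begin{remark}
The outer relaxation can be refined adaptively. At each iteration, replace only the cells that have a nonzero summand in the computed solution by their subcells of the next level. Take $\delta$ from Theorem \ref{outer} for $K=\{X\in F:\|X-C\|_p<\vartheta\}$. Only finitely many cells have a level $k$ with $2^{-k}>\delta$, and each is split at most once. So after finitely many iterations the relaxation is infeasible, or its solution is a sum of $\delta$-narrow matrices and has value $\vartheta$.
\end{remark}

\subsection{Subproblem solving}
The four norms have semidefinite descriptions \cite[Section 4.3]{FZ}, so only the cones need comment.

The cells of level $k$ are cut out of the orthant by fewer than $n^22^k$ hyperplanes through $0$. Hence there are at most $(n^22^k)^{n-1}$ of them. Each contributes one block of order $n$, and linear inequalities, to $\cO_k$. The cone $\cI_k$ has at most $n(2^k+1)^n$ summands. Each has one block of order at most $n$ and one linear inequality. If $j\neq0$, it also has a second-order cone constraint, which is a linear matrix inequality of order $|I|+1\leq n$.

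After zero rows and columns are deleted, each of these systems is strictly feasible. A strictly feasible point is $\sum_sv_sv_s^T$, where the $v_s$ lie in the relative interior of $Q$ or $L_{\beta,j}$ and form a basis of its span. Conic duality therefore describes $\cO_k^*=\bigcap\mathcal D(Q)^*$ and $\cI_k^*=\bigcap\cE_{\beta,j}^*$ with blocks of the same orders. For instance, $S\in\cO_k^*$ if and only if for each cell $Q$ there is an identity
\begin{equation}\label{cert}
x^TSx=\sigma(x)+\sum_jx_j\ell_j(x),
\end{equation}
where $\sigma$ is positive semidefinite and the linear forms $\ell_j$ are nonnegative on $Q$.

\section{Examples and counterexamples}

\subsection{Comparison with moment relaxations}
The Horn matrix $H\in\mathcal S_5$ is defined by $x^THx=(e^Tx)^2-4\sum_ix_ix_{i+1}$, with indices modulo $5$. It is indefinite and spans an extreme ray of $\COP_5$ \cite{HN}.

\begin{example}
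For $n\geq6$, the matrix $H\oplus0\in\Sn$ lies in none of Parrilo's cones \cite{LV2}. It does lie in $\cO_1^*$. Indeed, each cell of level $1$ fixes an ordering of the coordinates. By cyclic symmetry, we may assume that $x_2$ is the largest of $x_1,\ldots,x_5$ on the cell. Then the classical identity
\[
x^THx=(x_1-x_2+x_3+x_4-x_5)^2+4x_4(x_2-x_3)+4x_3x_5
\]
has the form \eqref{cert}.
\end{example}

Let $\Delta=\{x\in\R^n_+:\|x\|_2=1\}$, and let $G$ be a finite set of polynomials that are nonnegative on $\Delta$, with $1\in G$. Consider the linear functionals $\Lambda$ on polynomials of degree at most $2k$ that vanish on the multiples of $\|x\|_2^2-1$ and are nonnegative on all products $gf^2$, $g\in G$, within this degree. Let $\Upsilon_k(G)\supseteq\CP_n$ be the cone of the resulting matrices $(\Lambda(x_ix_j))$.

The algorithm of \cite{FZ} replaces $\CP_n$ in \eqref{P} by $\Upsilon_k(G)$ with $G=\{1,x_1,\ldots,x_n\}$. It can stop only if a relaxation is infeasible or has a CP minimizer. We say that $G$ \emph{fails at} $C$ if, for every $k$, the Frobenius distance from $C$ to $\Upsilon_k(G)$ is smaller than the distance to $\CP_n$.

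The two matrices used in the next proof appear as obstructions to sum-of-squares certificates in \cite{LV1,LV2}. We show that they arise for open sets of projection problems.

\begin{theorem}\label{moment}
\begin{itemize}
\item[(i)] Let $n\geq3$ and $G=\{1,x_1,\ldots,x_n\}$. Every $\Upsilon_k(G)$ contains a matrix with $X_{12}=-1$, and $G$ fails on a nonempty open subset of $\Sn$.
\item[(ii)] Let $n\geq6$. Every finite set $G$ as above fails on a nonempty open subset of $\Sn$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{closed}, the products $gf^2$ of degree at most $2k$ generate a closed cone of functions on $\Delta$. By separation, it follows that
\begin{equation}\label{rep}
S\in\Upsilon_k(G)^*\quad\Longrightarrow\quad x^TSx=\sum_\alpha g_\alpha f_\alpha^2\ \text{on}\ \Delta,\quad g_\alpha\in G.
\end{equation}
Let $X^*$ be the Frobenius projection of $C$ onto $\CP_n$. If $G$ does not fail at $C$, then $X^*$ is also nearest to $C$ in some $\Upsilon_k(G)$. Then $X^*-C\in\Upsilon_k(G)^*$, and \eqref{rep} applies to $S=X^*-C$.

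(i) Suppose that $x_1x_2$ has a representation \eqref{rep}. Restrict it to the points $x=(\xi_1,\xi_2,\sqrt{1-\|\xi\|^2},0,\ldots,0)$ with small $\xi\geq0$. Each summand $gf^2$ lies between $0$ and $\xi_1\xi_2$, so it vanishes on both half-axes. If $g\in\{1,x_3\}$, this forces $f=O(\|\xi\|^2)$. If $g\in\{x_1,x_2\}$, it forces $f=O(\|\xi\|)$. The other $g$ are zero at these points. So $\xi_1\xi_2=O(\|\xi\|^3)$, which is false. Hence every cone $\Upsilon_k(G)$ contains a matrix with $X_{12}<0$.

Now let $C$ be strictly diagonally dominant, with $C_{12}=C_{21}<0$ and all other entries positive. These conditions are open. Replacing the two negative entries by $0$ gives the nearest nonnegative matrix. That matrix is CP, being a nonnegative combination of the matrices $(e_i+e_j)(e_i+e_j)^T$. So it is $X^*$, and $x^T(X^*-C)x$ is a positive multiple of $x_1x_2$. Thus $G$ fails at $C$.

(ii) Use the points $x=(\xi,\sqrt{1-\|\xi\|^2},0,\ldots,0)$ with small $\xi\in\R^5$, and expand polynomials as power series in $\xi$. Let $\Omega$ be the set of positive diagonal matrices $D$ of order $5$ such that $\xi^TDHD\xi$ is not proportional to the lowest-order part of any $g\in G$. This excludes finitely many rays, so $\Omega$ is open and nonempty.

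Let $D\in\Omega$, and suppose that $S_D=DHD\oplus0$ has a representation \eqref{rep}. For small $\xi\geq0$, each summand lies between $0$ and $\xi^TDHD\xi$. So it has no constant or linear part, and its quadratic part is copositive. These quadratic parts add up to $\xi^TDHD\xi$. By extremality, the lowest-order part of some summand $gf^2$ is a positive multiple of this form. The form is indefinite, so it is not divisible by the square of a linear form. Hence $f$ has a nonzero constant term, and the lowest-order part of $g$ is proportional to $\xi^TDHD\xi$. This contradicts $D\in\Omega$.

It remains to find an open set of $C$ with $X^*-C=S_D$ for some $D\in\Omega$. Put $u_i=e_i+e_{i+1}$, with indices modulo $5$. The vectors $u_1,\ldots,u_5,e_6,\ldots,e_n$ form a basis of $\R^n$. The form of $H\oplus0$ vanishes on each of the five cones $\cone\{u_i,u_{i+1},e_6,\ldots,e_n\}$. Let $\mathcal F\subseteq\CP_n$ be generated by the matrices $xx^T$ with $x$ in one of these cones. Its span has as a basis the symmetrized products of two basis vectors, except for the five pairs $\{u_i,u_{i+2}\}$. So $\dim\mathcal F=N-5$.

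For $D\in\Omega$ and $X$ in the relative interior of $\mathcal F$, put
\[
C=\widehat D^{-1}X\widehat D^{-1}-S_D,\qquad \widehat D=D\oplus I_{n-5}.
\]
The first term is CP, the matrix $S_D$ is copositive, and the two are orthogonal. Hence $X^*=\widehat D^{-1}X\widehat D^{-1}$ and $X^*-C=S_D$, so $G$ fails at $C$. Moreover, $C$ determines $S_D$, and therefore $D$ and $X$. The map $(D,X)\mapsto C$ is thus continuous and injective on an open set of dimension $N$. Its image is open by invariance of domain.
\end{proof}

\subsection{CP tensors}
Let $\CP_{n,d}=\cone\{x^{\otimes d}:x\in\R^n_+\}$. We show that Theorem \ref{outer} has no analogue for most of these cones. The proof uses the generic smoothness of semidefinite lifts, an idea of Scheiderer \cite{Sch18} (see also \cite{Fawzi}).

\begin{theorem}\label{tensor}
Suppose that $n\geq4$ and $d\geq4$, or that $n=3$ and $d\geq6$. For every sequence of semidefinite representable cones $\mathcal R_k\supseteq\CP_{n,d}$, some system of two real linear equations has a solution in each $\mathcal R_k$ but none in $\CP_{n,d}$.
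\end{theorem}

\begin{proof}
Identify $\CP_{n,d}$ with the cone generated by the evaluations $\mathrm{ev}_x$ on polynomials of degree at most $d$, where $x$ runs over a full-dimensional simplex $T\subset\R^{n-1}$. For $a\in\operatorname{int}T$, put $u=x-a$ and
\[
\begin{array}{lll}
h_a=(u_2^2-u_1^3)^2,&\gamma(t)=(t^2,t^3)&\text{if}\ n=3,\\[2pt]
h_a=(u_3-u_1^2)^2+(u_2^2-u_1u_3)^2,&\gamma(t)=(t^2,t^3,t^4,0,\ldots,0)&\text{if}\ n\geq4.
\end{array}
\]
The polynomial $h_a$ vanishes on the curve $a+\gamma(t)$. All its zeros satisfy $u_2^2=u_1^3$, and so $u_1\geq0$. Hence the system
\begin{equation}\label{cusp}
y(h_a)=0,\qquad y(u_1)=-1
\end{equation}
has no solution $y\in\CP_{n,d}$. We show that, for each $k$, it has a solution in $\mathcal R_k$ for almost every $a$. This suffices, as there are only countably many $k$.

Write $\mathcal R_k=\pi\{Z\in\cL:Z\succeq0\}$, with $\pi$ linear and $\cL$ a subspace. Semialgebraic surjections have semialgebraic sections, and semialgebraic maps are differentiable almost everywhere \cite{vdD}. So we can choose $Z(x)\in\cL$ with $Z(x)\succeq0$ and $\pi Z(x)=\mathrm{ev}_x$, such that $B(x)=Z(x)^{1/2}$ is differentiable at almost every $a$. Fix such an $a$.

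Let $W$ be the span of the entries of $B(a+\gamma(t))$, viewed as functions on a small interval around $0$. Every $w\in W$ satisfies $w(t)=w(0)+O(t^2)$. A sum of squares of such functions that vanishes at $0$ is $O(t^4)$, so it cannot be $t^2$. By Lemma \ref{closed} and separation, there is a linear functional $\Lambda$ on functions of $t$ with $\Lambda(w^2)\geq0$ for all $w\in W$ and $\Lambda(t^2)=-1$.

Apply $\Lambda$ to each entry of $Z(a+\gamma(t))$, and call the resulting matrix $Z'$. By linearity, $Z'\in\cL$. Also $v^TZ'v=\Lambda(\|B(a+\gamma(t))v\|^2)\geq0$ for all $v$. So $y=\pi Z'$ lies in $\mathcal R_k$. Since $y(f)=\Lambda(f(a+\gamma(t)))$ for every polynomial $f$ of degree at most $d$, it solves \eqref{cusp}.
\end{proof}

Scheiderer \cite{Sch18} showed that cones of this kind are not semidefinite representable. Combined with Theorem \ref{main}, the last theorem rules out representations by CP or copositive matrices as well.

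\begin{corollary}
For $n,d$ as in Theorem \ref{tensor}, the cone $\CP_{n,d}$ is not a linear image of a linear section of $\CP_r$ or $\COP_r$, for any $r$.
\end{corollary}

\begin{proof}
Suppose that $\CP_{n,d}=\pi(\cL\cap\cC)$, and put $\mathcal R_k=\pi(\cL\cap\cC_k^\out)$. If an affine space $K$ misses $\CP_{n,d}$, then $\cL\cap\pi^{-1}(K)$ misses $\cC$. By Theorem \ref{main} it misses some $\cC_k^\out$, so $K$ misses $\mathcal R_k$. This contradicts Theorem \ref{tensor}.
\end{proof}

\section{Conclusions}
The CP cone and the copositive cone have fixed semidefinite approximations whose outer members become exact, at a finite level, on any given convex problem. With exact solution of the subproblems, this gives an algorithm for the CP-matrix approximation problem that always ends with a proof of infeasibility or with a minimizer and its CP-decomposition. For $n\geq6$, moment relaxations built from finitely many polynomial inequalities on $\Delta$ cannot achieve this, even for generic data. We have not tested the algorithm numerically. We also leave open whether Theorem \ref{outer} extends to tensors of order $3$, or to orders $4$ and $5$ in dimension $3$.

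\end{document}
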